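# HAMILTON-JACOBI EQUATIONS WITH STATE CONSTRAINTS: EXISTENCE WITHOUT COERCIVITY IN CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the equation $u+H(x,\nabla u)=f$ in $\Omega$, with the state-constraint boundary condition, has a solution in $C(\overline\Omega)$ for every continuous $f$. Let $\Omega\subset R^N$ be bounded, open and convex, and let the truncations $\min(H,M)$ be uniformly continuous. We prove that this happens if and only if $H$ is bounded below and an explicit relaxation of $H$ is lower semicontinuous. The same condition governs the Cauchy problem. Neither convexity nor coercivity of $H$ is assumed.

We also prove that, among bounded connected open sets equal to the interior of their closure, convex polytopes are exactly those in which the problem is solvable for all continuous $f$ and all continuous $H(p)$ bounded below.

## I. INTRODUCTION

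Let $\Omega$ be a bounded open subset of $R^N$ and let $H$ be continuous on $\overline\Omega\times R^N$. We consider the equation

$$u+H(x,\nabla u)=f\quad\text{in }\Omega\tag{1}$$

and the Cauchy problem

$$\frac{\partial u}{\partial t}+H(x,\nabla u)=0\quad\text{in }\Omega\times(0,\infty),\qquad u(\cdot,0)=u_0 .\tag{2}$$

By a *constrained solution* we mean a function, continuous up to the boundary, which is a viscosity subsolution in $\Omega$ and a viscosity supersolution on $\overline\Omega$. This notion is due to H. M. Soner [15], who obtained such solutions for control systems that can be steered inward at each boundary point.

I. Capuzzo-Dolcetta and P.-L. Lions [4] treated general Hamiltonians. They proved existence when $H$ is coercive near $\partial\Omega$, or under structure conditions modelled on the growth of $H$ along the outward normal. They also showed that some restriction is unavoidable [4, Proposition II.2]. Later work without controllability characterizes discontinuous value functions of control problems, so it concerns convex $H$; see for example H. Frankowska and S. Plaskacz [7] and A. Altarovici, O. Bokanowski and H. Zidani [1]. For nonconvex $H$, boundary conditions have been analysed in one dimension by J. Guerand [9], and under coercivity by N. Forcadel, C. Imbert and R. Monneau [6].

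Our question is what the unavoidable restriction is, and whether a suitable shape of $\Omega$ can remove it. We know of no earlier necessary and sufficient condition for existence. For convex $\Omega$ we set

$$\delta(x,r)=\max_{y\in\overline\Omega}\ r\cdot(y-x),\tag{3}$$

which vanishes exactly when $r$ is an outward normal at $x$, and

$$\overline H(x,q)=\lim_{\gamma\downarrow0}\ \inf\{H(x,q+r)\mid \delta(x,r)\le\gamma\}.\tag{4}$$

In §II we construct the minimal supersolution of (1) in a convex domain and reduce existence to its continuity on $\partial\Omega$.

The main theorem occupies §§III and IV. Suppose that $\Omega$ is convex and that the truncations $\min(H,M)$ are uniformly continuous. Then (1), or equivalently (2), is solvable for all continuous data if and only if $H$ is bounded below and $\overline H$ is lower semicontinuous in $x$.

In §V we determine the domains, connected and equal to the interior of their closure, in which every $H(p)$ bounded below is admissible. They are the convex polytopes, so none of them is smooth when $N\ge2$. For instance, the equation

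$$u+\Big(1+\frac{\partial u}{\partial x_N}-|\nabla u|\Big)^+=0\tag{5}$$

has no constrained solution in the unit ball. This result is an analogue of the theorem of D. Gale, V. Klee and R. T. Rockafellar [8] that convex functions on a polytope are upper semicontinuous.

In §VI we make the criterion explicit for strictly convex $C^1$ domains and for convex Lipschitz Hamiltonians. Although the equation is of first order, existence depends on the order of contact of $\partial\Omega$ with its tangent planes. For example, let $0<\alpha<1<m<\infty$. The Hamiltonian $|p_1-(1+p_2^2)^{\alpha/2}|$ is admissible in $\{|x_1|^m+|x_2|^m<1\}$ exactly when $\alpha m<1$.

## II. ELEMENTARY PROPERTIES

We write $K=\overline\Omega$, $D=\operatorname{diam}K$ and $H_M=\min(H,M)$, and $\|\cdot\|$ is the supremum norm. Throughout, $f\in C(K)$. A modulus is a continuous nondecreasing function on $[0,\infty)$ that vanishes at $0$.

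A bounded u.s.c. function $u$ is a *subsolution* of (1) if $u(x)+H(x,\nabla\phi(x))\le f(x)$ whenever $\phi\in C^1(R^N)$ and $u-\phi$ has a local maximum at $x\in\Omega$. A bounded l.s.c. function $w$ on $K$ is a *supersolution* if $w(x)+H(x,\nabla\phi(x))\ge f(x)$ whenever $w-\phi$ has a local minimum relative to $K$ at $x\in K$. For (2) the definitions are the same, with $\Omega\times(0,\infty)$ and $K\times(0,\infty)$.

We use one of the following assumptions, for all $x,y\in K$ and $p,q\in R^N$.

(A1) For each $M\in R$ there is a modulus $\omega_M$ such that
$$|H_M(x,p)-H_M(y,p)|\le\omega_M(|x-y|).$$

(A2) For each $M\in R$ there is a modulus $\omega_M$ such that
$$|H_M(x,p)-H_M(y,q)|\le\omega_M(|x-y|)+\omega_M(|p-q|).$$

Every continuous $H(p)$ satisfies (A1). The stronger assumption (A2) holds if $H$ is Lipschitz. It also holds if $H\to+\infty$ as $|p|\to\infty$, uniformly in $x$.

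*In §§II–IV, $\Omega$ is convex.* The function $\delta(\cdot,r)$ is then affine with gradient $-r$, and it is nonnegative on $K$.

**Proposition II.1.** *Assume (A1). If (1) has a supersolution, then $H$ is bounded below.*

*Proof.* Let $w$ be a supersolution and let $p\in R^N$. At a minimum point $y$ of $w(y)-p\cdot y$ on $K$ we have $H(y,p)\ge-\|f\|-\|w\|$. By (A1) with $M=0$, it follows that $H(x,p)\ge-\|f\|-\|w\|-\omega_0(D)$ for all $x$. $\square$

The next statement is a quantitative form of the dilation argument of [4, Theorem III.5].

**Proposition II.2.** *Assume (A1). Let $u$ be a subsolution and $w$ a supersolution of (1). There is a modulus $\sigma$ such that*

$$u((1-s)y+sa)\le w(y)+\sigma(s)\qquad(y\in K,\ a\in\Omega,\ 0<s<1).\tag{6}$$

*In particular, $u\le w$ on $K$ if $u\in C(K)$.*

*Proof.* Let $G=H_M-f$ with $M=\|f\|+\|w\|$. Then $u$ and $w$ are a subsolution and a supersolution of $u+G(x,\nabla u)=0$. Moreover $G$ has a modulus $\omega$ in $x$, uniformly in $p$.

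The map $\Phi(y)=(1-s)y+sa$ sends $K$ into $\Omega$. Let $K'\subset\Omega$ be a compact neighborhood of $\Phi(K)$, and let $(x,y)$ maximize
$$u(x)-(1-s)w(y)-\frac{|x-\Phi(y)|^2}{2\varepsilon}$$
on $K'\times K$. As $\varepsilon\to0$ we have $x-\Phi(y)\to0$, so $x$ is eventually interior to $K'$. The resulting test functions for $u$ and $w$ have the same gradient $p=(x-\Phi(y))/\varepsilon$. Hence
$$u(x)-w(y)\le G(y,p)-G(x,p)\le\omega(sD+o(1)).$$
The maximum is therefore at most $\omega(sD+o(1))+s\|w\|$. This gives (6) with $\sigma(s)=\omega(sD)+2s\|w\|$. The last assertion follows by letting $s\to0$. $\square$

Below, $v^*$ denotes the u.s.c. envelope of $v$ on $K$.

**Proposition II.3.** *Assume (A1), and let $H$ be bounded below. Then (1) has a smallest supersolution $v$. It is a continuous subsolution in $\Omega$, and for some modulus $\sigma$,*

$$v((1-s)y+sa)\le v(y)+\sigma(s)\qquad(y,a\in K,\ 0<s<1).\tag{7}$$

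*A constrained solution of (1) exists if and only if $v^*=v$ on $K$, and it then equals $v$.*

*Proof.* We use Perron's method in the form given by H. Ishii [12]. The constant $\sup(f-H)$ is a supersolution. Every supersolution is at least $\min(f-H(\cdot,0))$, as one sees at its minimum point. The l.s.c. envelope $v$ of the infimum of all supersolutions is again a supersolution, so it is the smallest one.

Suppose that $v^*$ is not a subsolution. Then some $v^*-\phi$ has a local maximum, equal to $0$, at a point $x_0\in\Omega$ where $\phi+H(\cdot,\nabla\phi)>f$. For small $\varrho$, the function $\psi=\phi+|x-x_0|^2-\varrho^2/4$ is a classical supersolution in $B(x_0,\varrho)$, and it exceeds $v$ where $\varrho/2<|x-x_0|<\varrho$. Replacing $v$ by $\min(v,\psi)$ in this ball gives a supersolution which is somewhere below $v$. This is a contradiction.

Now apply (6) to $v^*$ and $v$. Taking $y=a$ and letting $s\to0$ gives $v^*=v$ in $\Omega$. We also obtain (7) for $a\in\Omega$, and then for $a\in K$ because $v$ is l.s.c. Finally, a constrained solution lies above $v$ by minimality and below $v$ by Proposition II.2. $\square$

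Our barriers will be built from the gauge of $K$ centered at a point $x\in K$:
$$\rho_x(y)=\min\{s\in[0,1]\mid y\in(1-s)x+sK\}.$$
This function is convex and l.s.c. on $K$, and $\rho_x(x)=0$.

**Lemma II.1.** *Let $\gamma>0$ and $\phi\in C^1(R^N)$. If $\gamma\rho_x-\phi$ has a local minimum relative to $K$ at $y$, and $\rho_x(y)<1$, then $\delta(x,\nabla\phi(y))\le\gamma$.*

*Proof.* Put $r=\nabla\phi(y)$ and $s=\rho_x(y)$. By convexity,
$$r\cdot(z-y)\le\gamma(\rho_x(z)-s)\le\gamma(1-s)\qquad(z\in K).$$
Write $y=(1-s)x+sa$ with $a\in K$. Taking $z=(1-s)b+sa$ gives $r\cdot(b-x)\le\gamma$ for every $b\in K$. $\square$

## III. THE EXISTENCE CRITERION

**Theorem III.1.** *Let $\Omega$ be bounded, open and convex, and assume (A2). The following are equivalent.*

(a) *For every $f\in C(K)$, (1) has a constrained solution.*

(b) *For every $u_0\in C(K)$, (2) has a constrained solution.*

(c) *For every linear function $u_0$, (2) has a constrained solution.*

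(d) *$H$ is bounded below, and $\overline H(\cdot,q)$ is l.s.c. on $K$ for every $q\in R^N$.*

*These solutions are unique.*

*Remarks.* (i) We have $\overline H\le H$, with equality for $x\in\Omega$. If $H$ is coercive, $\overline H(x,q)$ is the minimum of $H(x,q+\cdot)$ over the normal cone at $x$. Condition (d) then holds because the normal cones have a closed graph.

(ii) For coercive $H$ and smooth $\Omega$ with outward unit normal $n$, the boundary values of $\overline H$ are thus given by the envelope $H_-(x,q)=\inf_{c\ge0}H(x,q+cn(x))$ used by C. Imbert and R. Monneau [11] and in [6]. Without coercivity, $H_-$ does not give the right criterion. For $H=|p_1|$ in the unit disc, $H_-$ fails to be l.s.c. at $(0,1)$, while (a) holds by Example VI.1.

(iii) Definition (4) is suggested by the formula of E. Hopf [10], applied to a linear function extended by $+\infty$ outside $K$. The proofs do not use that formula.

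We prove here that (d) implies (a); the other implications are in §IV. The idea is to select a face of largest dimension on which $v$ is discontinuous, and to compare $v^*$ with $v$ through an equation posed on that face. Induction on dimension is familiar from stratified problems (G. Barles and E. Chasseigne [3]). Here the faces may be uncountably many, and the jump of $v$ takes the place of normal controllability.

We use the following standard facts [14, §18]. Each $z\in K$ lies in the relative interior of exactly one face $F(z)$. Every face $F$ satisfies $F=K\cap\operatorname{aff}F$. A face that meets $\operatorname{ri}F$ contains $F$, and a face strictly containing $F$ has larger dimension.

*Proof that (d) implies (a).* Let $v$ be given by Proposition II.3 and put $u=v^*$. Let $G=H_M-f$ with $M=\|f\|+\|v\|$. Then $G$ is bounded and uniformly continuous, with a modulus $\omega$ in $x$. The functions $u$ and $v$ are a subsolution and a supersolution of $u+G(x,\nabla u)=0$. Also $\overline G=\min(\overline H,M)-f$ is l.s.c. in $x$.

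Suppose that $u\ne v$. Among the points where $u>v$, choose $c$ so that $F=F(c)$ has maximal dimension. Let $V$ be the linear span of $F-c$.

If $x\in\operatorname{ri}F$ and $y\in F$, then $x=\theta y+(1-\theta)y'$ for some $y'\in F$ and $\theta\in(0,1)$. Hence

$$\theta\,\delta(y,r)\le\delta(x,r)\quad\text{for all }r.\tag{8}$$

Define

$$E(x,q)=\sup_{\nu\in V^\perp}\ \lim_{\gamma\downarrow0}\ \inf\{G(x,q+\nu+r)\mid\delta(c,r)\le\gamma\}.\tag{9}$$

This function is bounded, and $|E(x,q)-E(y,q)|\le\omega(|x-y|)$. By (8),
$$E(x,q)=\sup_{\nu\in V^\perp}\overline G(x,q+\nu)\qquad\text{for }x\in\operatorname{ri}F .$$

*Step 1. Let $x\in\operatorname{ri}F$ satisfy $u(x)>v(x)$, and let $\phi\in C^1(R^N)$. If the restriction of $u-\phi$ to $F$ has a local maximum at $x$, then*

$$u(x)+E(x,\nabla\phi(x))\le0.\tag{10}$$

We may assume that the maximum is strict. The hypothesis is unchanged if we add to $\phi$ a linear function with gradient in $V^\perp$. It is therefore enough to show that $u(x)+\overline G(x,\nabla\phi(x))\le0$.

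We first claim that, for small $s>0$, $x$ is the only maximum point of $u-\phi$ on $K_s=(1-s)x+sK$. Let $z=(1-s)x+sa$ with $a\in K$ and $z\neq x$. If $a\in F$, then $z\in F$ and $|z-x|\le sD$, so the strict local maximum applies. If $a\notin F$, the face $F(z)$ contains $x$ and $a$, so it strictly contains $F$. By the choice of $c$ we get $u(z)=v(z)$. Then (7) gives, for small $s$,
$$u(z)-\phi(z)\le v(x)-\phi(x)+\sigma(s)+Cs<u(x)-\phi(x).$$
This proves the claim. We fix such an $s$.

Since $v$ is l.s.c. and $\Omega$ is dense in $K$, there are points $x_k\in\Omega$ with $x_k\to x$ and $u(x_k)=v(x_k)\to u(x)$. The compact convex sets $K^k=(1-s)x_k+sK$ lie in $\Omega$, contain $x_k$, and converge to $K_s$. Let $z_k$ maximize
$$u-\phi-\Lambda_k\operatorname{dist}(\cdot,K^k)^2$$
on $K$, where $\Lambda_k$ is so large that $z_k\in\Omega$ and $\operatorname{dist}(z_k,K^k)\le1/k$.

The maximum is at least $u(x_k)-\phi(x_k)$. So every limit point of $(z_k)$ maximizes $u-\phi$ on $K_s$. By the claim, $z_k\to x$ and $u(z_k)\to u(x)$.

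Write the projection of $z_k$ on $K^k$ as $\pi_k=(1-s)x_k+sy_k$ with $y_k\in K$. Since $s$ is fixed, $y_k\to x$. The vector $r_k=2\Lambda_k(z_k-\pi_k)$ is normal to $K^k$ at $\pi_k$, which means that $\delta(y_k,r_k)=0$. The subsolution inequality and the uniform continuity of $G$ now give
$$0\ge u(z_k)+G(z_k,\nabla\phi(z_k)+r_k)\ge u(x)+\overline G(y_k,\nabla\phi(x))-o(1).$$
Since $\overline G$ is l.s.c. in $x$, (10) follows.

*Step 2. Let $y\in F$ and $\phi\in C^1(R^N)$. If the restriction of $v-\phi$ to $F$ has a local minimum at $y$, then*

$$v(y)+E(y,\nabla\phi(y))\ge0.\tag{11}$$

The face $F$ need not be exposed, so we expose it approximately by a classical separation argument. Let $P$ be the orthogonal projection on $V^\perp$, and let $C_k\subset V^\perp\times R$ be the convex hull of the compact set
$$\{(P(z-c),\,-k|P(z-c)|)\mid z\in K\}.$$
Suppose that a convex combination, with positive weights, of vectors $P(z_i-c)$ vanishes. The same combination of the $z_i$ then lies in $K\cap\operatorname{aff}F=F$, so all the $z_i$ lie in $F$. Therefore $(0,-1/k)\notin C_k$.

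Since $(0,0)\in C_k$, a hyperplane strictly separating $(0,-1/k)$ from $C_k$ is not vertical. This gives $\nu_k\in V^\perp$ with $\nu_k\cdot(z-c)\le1/k-k|P(z-c)|$ on $K$. Hence

$$\delta(z,\nu_k)\le\frac1k\ \text{ on }F,\qquad\delta(z,\nu_k)\ge k|P(z-c)|-\frac1k\ \text{ on }K.\tag{12}$$

Put $q=\nabla\phi(y)$. By (9) there are vectors $r_k$ with
$$\delta(c,r_k)\le1/k,\qquad G(y,q+\nu_k+r_k)\le E(y,q)+1/k.$$
By (8), $\delta(y,r_k)\to0$.

We may assume that $y$ is the only minimum point of $v-\phi$ on $F\cap B$, where $B$ is a closed ball centered at $y$. Let $y_k$ minimize
$$v-\phi+\delta(\cdot,\nu_k)+\delta(\cdot,r_k)$$
on $K\cap B$. The minimum is at most $v(y)-\phi(y)+o(1)$. By (12), every limit point of $(y_k)$ lies in $F$. Since $v$ is l.s.c., it follows that $y_k\to y$ and $v(y_k)\to v(y)$. The supersolution inequality gives
$$0\le v(y_k)+G(y_k,\nabla\phi(y_k)+\nu_k+r_k)\le v(y)+E(y,q)+o(1),$$
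which is (11).

*Step 3. Comparison on $F$.* Let $\kappa=u(c)-v(c)>0$. Fix $s\in(0,1/2)$ so small that
$$\kappa-2s\|v\|>\max(\sigma(2s),\omega(sD)),$$
and put $\Phi(y)=(1-s)y+sc$. Let $(x,y)$ maximize
$$u(x)-(1-s)v(y)-\frac{|x-\Phi(y)|^2}{2\varepsilon}$$
on $F\times F$. Comparing with the value at $(c,c)$ gives $u(x)-v(y)\ge\kappa-2s\|v\|$. Also $x-\Phi(y)\to0$ as $\varepsilon\to0$.

Write
$$x=(1-2s)y+2sa,\qquad a=\frac{y+c}2+\frac{x-\Phi(y)}{2s}.$$
The set $(F+c)/2$ is a compact subset of $\operatorname{ri}F$, so $a\in\operatorname{ri}F$ for small $\varepsilon$. Thus $x\in\operatorname{ri}F$, and (7) gives $v(x)\le v(y)+\sigma(2s)<u(x)$.

Steps 1 and 2 therefore apply, with the same gradient $p=(x-\Phi(y))/\varepsilon$. They yield
$$\kappa-2s\|v\|\le u(x)-v(y)\le E(y,p)-E(x,p)\le\omega(sD+o(1)).$$
As $\varepsilon\to0$ this contradicts the choice of $s$. Hence $v^*=v$, and (a) follows from Proposition II.3. $\square$

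## IV. THE CAUCHY PROBLEM

We begin with comparison, which also gives the uniqueness for (2) asserted in Theorem III.1.

**Proposition IV.1.** *Assume (A1). Let $u\in C(K\times[0,T])$, and let $w$ be bounded and l.s.c. on $K\times[0,T]$. Suppose that they are a subsolution and a supersolution of the equation in (2) for $0<t<T$, and that $u\le w$ at $t=0$. Then $u\le w$ on $K\times[0,T)$.*

*Proof.* Otherwise $u-w-2\eta/(T-t)$ is positive somewhere, for some $\eta>0$. Fix $a\in\Omega$ and put $\Phi(y)=(1-s)y+sa$ with $0<s\le1/2$. Maximize
$$u(x,t)-(1-s)w(y,t')-\frac{|x-\Phi(y)|^2}{2\varepsilon}-\frac{(t-t')^2}{2\beta}-\frac\eta{T-t}-\frac\eta{T-t'}$$
on $K^2\times[0,T)^2$. For small $s$ the maximum exceeds a fixed positive number. The initial inequality and semicontinuity then force $t,t'>0$ once $\beta$, $s$ and $\varepsilon$ are all small enough. Fix such a $\beta$.

If $\varepsilon$ is small, depending on $s$, then $x\in\Omega$. Put $\tau=(t-t')/\beta$, $p=(x-\Phi(y))/\varepsilon$ and $M=2T/\beta$. Since $|\tau|/(1-s)\le M$, the viscosity inequalities give
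$$\tau+\frac{\eta}{T^2}+H_M(x,p)\le0\le\frac\tau{1-s}+H_M(y,p).$$
Hence $\eta/T^2\le sM+\omega_M(|x-y|)$. Letting $\varepsilon\to0$ and then $s\to0$ gives a contradiction. $\square$

**Proposition IV.2.** *Under (A1), statement (a) implies statement (b).*

*Proof.* Let $J_\lambda f$ denote the constrained solution of $u+\lambda H(x,\nabla u)=f$, when it exists. By Proposition II.2, $J_\lambda$ is nonexpansive. Suppose that $J_\lambda$ is defined on all of $C(K)$ and that $\mu>\lambda/2$. Then
$$u\mapsto J_\lambda\Big(\frac\lambda\mu f+\Big(1-\frac\lambda\mu\Big)u\Big)$$
is a strict contraction, and its fixed point is $J_\mu f$. Starting from $\lambda=1$, we find that every $J_\lambda$, $\lambda>0$, is defined on $C(K)$.

Let $A$ be the set of pairs $(u,g)\in C(K)^2$ such that $u$ is a constrained solution of $H(x,\nabla u)=g$. We have shown that $A$ is $m$-accretive, with resolvents $J_\lambda$. By Proposition II.1, $H$ is bounded below. For $f\in C^1(R^N)$, comparison gives
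$$f-\lambda\max_KH(\cdot,\nabla f)\le J_\lambda f\le f-\lambda\inf H,$$
so the domain of $A$ is dense.

Put $u^j=J_\lambda^ju_0$. By the theorem of M. G. Crandall and T. M. Liggett [5], $u^{[t/\lambda]}$ converges as $\lambda\to0$, uniformly on each $K\times[0,T]$, to a continuous function $u$ with $u(\cdot,0)=u_0$.

Let $u-\phi$ have a strict local minimum at $(x_0,t_0)\in K\times(0,\infty)$. The function $(x,j)\mapsto u^j(x)-\phi(x,j\lambda)$ attains its minimum over a fixed small neighborhood at points $(x,j\lambda)$ tending to $(x_0,t_0)$. At these points,
$$H(x,\nabla\phi(x,j\lambda))\ge\frac{u^{j-1}(x)-u^j(x)}\lambda\ge\frac{\phi(x,(j-1)\lambda)-\phi(x,j\lambda)}\lambda .$$
In the limit this is the supersolution inequality. Maximum points with $x_0\in\Omega$ are treated in the same way. $\square$

Since (b) trivially implies (c), one implication remains.

*Proof that (c) implies (d).* Let $u$ be the constrained solution with $u_0(y)=q\cdot y$.

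Fix $C>2\max_{K\times[0,2]}|u|$. For $p\in R^N$, the minimum of $u(y,t)-p\cdot y+C(t-1)^2$ on $K\times[0,2]$ is attained with $0<t<2$. At that point $H(y,p)\ge-2C$. As in Proposition II.1, $H$ is bounded below.

Let $M=1+\max_KH(\cdot,q)$ and $\eta>0$. Choose $\Lambda>0$ with $\omega_M(d)\le\eta+\Lambda d^2$ for $0\le d\le D$. Then choose $T>0$ with $\omega_M(2\Lambda TD)\le\eta$. For $x,y\in K$, $0\le t\le T$ and all $p$,

$$|H_M(y,p\pm2\Lambda t(y-x))-H_M(x,p)|\le2\eta+\Lambda|y-x|^2.\tag{13}$$

We compare $\overline H(\cdot,q)$ with the continuous functions $g_t(x)=(q\cdot x-u(x,t))/t$.

For $x\in K$ and $r\in R^N$, put
$$\phi_1(y,t)=q\cdot y-\delta(y,r)-t\big(H_M(x,q+r)+2\eta+\Lambda|y-x|^2\big),$$
$$\phi_2(y,t)=q\cdot y-t(M-1).$$
The function $\phi_2$ is a subsolution. By (13), $\partial_t\phi_1+H_M(y,\nabla\phi_1)\le0$ for $t\le T$. Where $\phi_1\ge\phi_2$ and $t>0$, we have $-\partial_t\phi_1\le M-1$, so $H_M$ may be replaced by $H$ in this inequality.

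Thus $\max(\phi_1,\phi_2)$ is a subsolution with initial value $q\cdot y$. By Proposition IV.1,
$$g_t(x)\le\delta(x,r)/t+H(x,q+r)+2\eta .$$
Letting $r$ run through a sequence that realizes (4), we obtain

$$g_t(x)\le\overline H(x,q)+2\eta\qquad\text{for all }x\in K,\ 0<t<T.\tag{14}$$

For the opposite bound we fix $x$. Since $\overline H(x,q)<M$, there is $\gamma>0$ such that $H_M(x,q+r)\ge\overline H(x,q)-\eta$ whenever $\delta(x,r)\le\gamma$. Put
$$w_1(y,t)=q\cdot y+\gamma\rho_x(y)-t\big(\overline H(x,q)-3\eta-\Lambda|y-x|^2\big),$$
$$w_2(y,t)=q\cdot y-t\inf H.$$
The function $w_2$ is a supersolution.

Suppose that a test function touches $w_1$ from below at $(y,t)$, with $\rho_x(y)<1$ and $0<t<T$. By Lemma II.1 its spatial gradient is $q+r+2\Lambda t(y-x)$ with $\delta(x,r)\le\gamma$. The supersolution inequality at that point follows from (13).

Choose $T_1\in(0,T)$ with $T_1(\overline H(x,q)-\inf H)<\gamma$. Then $w_1>w_2$ wherever $\rho_x=1$ and $t\le T_1$. So $\min(w_1,w_2)$ is a supersolution for $0<t<T_1$, with initial value $q\cdot y$. By Proposition IV.1,

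$$g_t(x)\ge\overline H(x,q)-3\eta\qquad\text{for }0<t<T_1.\tag{15}$$

Fix such a $t$. From (14), (15) and the continuity of $g_t$,
$$\liminf_{z\to x}\overline H(z,q)\ge g_t(x)-2\eta\ge\overline H(x,q)-5\eta .$$
Since $\eta$ is arbitrary, (d) holds. This completes the proof of Theorem III.1. $\square$

*Remark.* Inequalities (14) and (15) identify $-\overline H(x,q)$ as the initial velocity at $x$ of the solution with datum $q\cdot y$.

## V. DOMAINS ADMITTING ALL HAMILTONIANS BOUNDED BELOW

We now drop the convexity of $\Omega$ and ask when a lower bound is the only condition needed on $H$.

**Theorem V.1.** *Let $\Omega$ be a bounded connected open set equal to the interior of its closure $K$. The following are equivalent.*

(i) *$K$ is a convex polytope.*

(ii) *Problem (1) has a constrained solution for every $f\in C(K)$ and every $H$ that is bounded below and satisfies (A1).*

(iii) *Problem (1) has a constrained solution for every $f\in C^\infty(R^N)$ and every nonnegative Lipschitz $H(p)$.*

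*In that case, for $H$ as in (ii), both (1) and (2) have a unique constrained solution for all continuous data.*

*Proof.* Let $K$ be a convex polytope and let $x\in K$. Near $x$, the set $K$ coincides with a cone with vertex $x$. So $(1-s)x+sK$ is a neighborhood of $x$ in $K$ for each $s\in(0,1)$. By (7), $v^*(x)\le v(x)+\sigma(s)$, and therefore $v^*=v$. Propositions II.3, IV.1 and IV.2 now give (ii) and the last assertion. Clearly (ii) implies (iii). It remains to show that (iii) fails when (i) does.

*First case: $K$ is convex but is not a polytope.* Then $K$ has infinitely many extreme points. By Straszewicz's theorem [14, Theorem 18.6], the exposed points are dense among them. Hence there are exposed points $x_k\to x$ with $x_k\ne x$. Take
$$H(p)=(1-\delta(x,p))^+,\qquad f=0,$$
and suppose that $u$ is a constrained solution.

The function $w=(\rho_x-1)/2$ is a supersolution. Indeed, where $\rho_x=1$ we have $w=0$ and $H\ge0$. Elsewhere $w\ge-1/2$, and Lemma II.1 gives $H(\nabla\phi)\ge1/2$ for every test function. By Proposition II.2, $u(x)\le-1/2$.

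Since $x_k$ is exposed and differs from $x$, there is $p_k$ with $\delta(x_k,p_k)=0$ and $\delta(x,p_k)\ge1$. Thus $H(p_k)=0$. At a minimum point $y$ of $u+\delta(\cdot,p_k)$ on $K$, the supersolution inequality reads $u(y)\ge0$. Hence
$$u(x_k)\ge u(y)+\delta(y,p_k)\ge0,$$
which contradicts the continuity of $u$ at $x$. For the unit ball and $x=(0,\dots,0,1)$, this is equation (5).

*Second case: $\Omega$ is not convex.* Since $\Omega$ is polygonally connected, there is a triangle with two sides contained in $\Omega$ and the third not contained in $\Omega$. Sweep this triangle by segments parallel to the third side, starting from the opposite vertex. Stop at the first segment that meets $\partial\Omega$. Its endpoints lie in $\Omega$.

Choose coordinates $y=(y_1,y')$ in which this segment is $[0,L]\times\{0\}$. It contains a point $(a,0)\in\partial\Omega$ with $0<a<L$. The earlier segments provide $\xi_k\to0$ with $[0,L]\times\{\xi_k\}\subset\Omega$. Since $\Omega$ is the interior of $K$, there are also points $(a_k,\zeta_k)\notin K$ tending to $(a,0)$.

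Take $H(p)=(-p_1)^+$. Let $f=f(y_1)\le0$ be smooth, with $f=0$ for $y_1\le(a+L)/2$ and $f(L)=-1$. Suppose that $u$ is a constrained solution. Since $H\ge0$, we have $u\le f$ on the dense set of points where $u$ can be touched from above, and so on all of $K$. Write
$$\psi_\xi(y)=\Lambda\big(|y'-\xi|^2+\min(y_1,0)^2\big),$$
and note that $\partial_1\psi_\xi\le0$.

Let $\phi=\psi_{\xi_k}-e^{y_1-L}$, and suppose that $u-\phi$ has a positive maximum on $K\cap\{y_1\le L\}$. At a maximum point $y_1<L$, because $u\le-1\le\phi$ when $y_1=L$. For large $\Lambda$ this point is close to $[0,L]\times\{\xi_k\}$, so it lies in $\Omega$. There
$$u+H(\nabla\phi)\ge u+e^{y_1-L}\ge u-\phi>0\ge f,$$
which is impossible. Thus $u(0,\xi_k)\le-e^{-L}$, and so $u(0)\le-e^{-L}$.

Next fix a large $k$, so that $(0,\zeta_k)\in\Omega$ and $0<a_k<(a+L)/2$. Minimize $u+\psi_{\zeta_k}$ on $K\cap\{y_1\le a_k\}$. Since $(a_k,\zeta_k)\notin K$, a minimum point $y$ has $y_1<a_k$ when $\Lambda$ is large. We have $H(-\nabla\psi_{\zeta_k})=0$, so the supersolution inequality gives $u(y)\ge f(y)=0$. Hence $u(0,\zeta_k)\ge0$, and so $u(0)\ge0$. This is a contradiction. $\square$

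## VI. SOME APPLICATIONS

Suppose first that $\Omega$ is strictly convex and of class $C^1$, with outward unit normal $n$. For $x\in\partial\Omega$ we define two asymptotic values of $H$, possibly infinite:
$$\ell(x)=\liminf_{|p|\to\infty,\ p/|p|\to n(x)}H(x,p),\qquad\ell_0(x)=\liminf_{|p|\to\infty,\ \delta(x,p)\to0}H(x,p).$$
On the unit sphere, $\delta(x,\cdot)$ vanishes only at $n(x)$. Hence $\ell\le\ell_0$.

**Theorem VI.1.** *Let $\Omega$ be bounded, strictly convex and of class $C^1$, and assume (A2). Then statements (a)–(d) hold if and only if $H$ is bounded below and $\ell=\ell_0$ on $\partial\Omega$.*

*Proof.* We may assume that $H$ is bounded below. Replacing $H$ by $H_M$ truncates $\overline H$, $\ell$ and $\ell_0$ at level $M$, so we may also assume that $H$ is uniformly continuous. Only boundary points matter in (d). Fix $x\in\partial\Omega$ and put $I(q)=\inf_{c\ge0}H(x,q+cn(x))$.

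The value $\overline H(x,q)$ is the least lower limit of $H(x,q+r_k)$ along sequences with $\delta(x,r_k)\to0$. Bounded sequences contribute $I(q)$. Suppose instead that $|r_k|\to\infty$. By strict convexity, the maximum point $y_k$ of $(q+r_k)\cdot y$ on $K$ tends to $x$. Therefore
$$\delta(x,q+r_k)\le\delta(x,r_k)+q\cdot(y_k-x)\to0.$$
The same argument with $-q$ shows that $\delta(x,q+r_k)\to0$ implies $\delta(x,r_k)\to0$. Thus

$$\overline H(x,q)=\min(I(q),\ell_0(x)).\tag{16}$$

The l.s.c. envelope $\overline H_*$ of $\overline H(\cdot,q)$ at $x$ is obtained in the same way, from sequences with $\delta(z_k,r_k)\to0$ for some $z_k\to x$ in $K$. Bounded sequences again contribute $I(q)$. If $|r_k|\to\infty$, such points $z_k$ exist exactly when $r_k/|r_k|\to n(x)$; in that case one takes for $z_k$ the maximum point of $r_k\cdot z$. Thus

$$\overline H_*(x,q)=\min(I(q),\ell(x)).\tag{17}$$

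If $\ell(x)=\ell_0(x)$, then (16) and (17) agree for all $q$. If $\ell(x)<\ell_0(x)$, they differ at $q=Rn(x)$ for large $R$, because $\lim_{R\to\infty}I(Rn(x))\ge\ell_0(x)$. $\square$

*Remark.* Let $\partial\Omega$ be $C^2$ with positive principal curvatures, and let $p_\tau$ be the tangential part of $p$ at $x$. For $p/|p|$ near $n(x)$, the quantity $\delta(x,p)$ is comparable to $|p_\tau|^2/|p|$. The criterion then says that $H$ has the same lower limit along outward gradients with $|p_\tau|=o(|p|)$ as along those with $|p_\tau|=o(|p|^{1/2})$. In particular, all such domains admit the same Hamiltonians $H(p)$ satisfying (A2).

**Example VI.1.** Let $H(p)\ge0$ be Lipschitz and positively homogeneous of degree one, for instance $|p_1|$ or $\big||p_1|-|p_2|\big|$. If $H(n(x))>0$, then $\ell(x)=\ell_0(x)=+\infty$. If $H(n(x))=0$, both values vanish. So (1) and (2) are uniquely solvable for all continuous data in every bounded strictly convex $C^1$ domain.

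**Example VI.2.** Let $0<\alpha<1<m<\infty$, and take
$$H(p)=|p_1-(1+p_2^2)^{\alpha/2}|,\qquad\Omega=\{|x_1|^m+|x_2|^m<1\}.$$
This Hamiltonian is Lipschitz, and $\ell=+\infty$ except at $(0,\pm1)$, where $\ell=0$. By symmetry it suffices to consider $x=(0,1)$. With $m'=m/(m-1)$,
$$\delta(x,p)=(|p_1|^{m'}+|p_2|^{m'})^{1/m'}-p_2\sim\frac{|p_1|^{m'}}{m'\,p_2^{\,m'-1}}\qquad\text{as }p/|p|\to(0,1).$$
So, as $p_2\to+\infty$, the condition $\delta(x,p)\to0$ means that $p_1=o(p_2^{1/m})$. It follows that $\ell_0(x)=0$ if $\alpha<1/m$, and $\ell_0(x)=+\infty$ otherwise.

Solvability for all continuous data therefore holds exactly when $\alpha m<1$. In the disc the threshold is $\alpha=1/2$. In the square, which is the limit of these domains as $m\to\infty$, every $\alpha$ is admissible by Theorem V.1.

We end with convex Hamiltonians, which correspond to control of the velocity of the state. For $b\in R^N$, let
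$$K_b=\{x\in K\mid x+tb\in K\text{ for some }t>0\}.$$

**Theorem VI.2.** *Let $\Omega$ be as in Theorem V.1. The following are equivalent.*

(i) *Problem (1) has a constrained solution for every $f\in C(K)$ and every convex Lipschitz $H(p)$ bounded below.*

(ii) *$\Omega$ is convex, and each set $K_b$ is relatively open in $K$.*

*Proof.* The Hamiltonian used in the second case of Theorem V.1 is convex. Hence (i) forces $\Omega$ to be convex, and we assume this from now on.

Since $H$ is bounded below,
$$\overline H(x,q)=\sup_{t>0}\ \inf_r\Big[H(q+r)+\frac{\delta(x,r)}t\Big].$$
Insert (3), and exchange the infimum over $r$ with the maximum over the compact convex set $K$ by the minimax theorem [14, §37]. With $H^*$ the Legendre transform of $H$, we get

$$\overline H(x,q)=\sup\{-b\cdot q-H^*(-b)\mid b\in R^N,\ x\in K_b\}.\tag{18}$$

If every $K_b$ is relatively open, (18) is l.s.c. in $x$. Conversely, for $H(p)=(-b\cdot p)^+$, formula (18) shows that $\overline H(\cdot,-b)$ equals $|b|^2$ on $K_b$ and $0$ elsewhere. Theorem III.1 gives both implications. $\square$

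*Remarks.* (i) Formula (18) is close to the inward Hamiltonian of H. Ishii and S. Koike [13]. The openness of all the sets $K_b$ is the $P$-property of convex bodies studied by M. V. Balashov [2]. It holds for polytopes, for strictly convex bodies and for all planar convex bodies. It fails for a cone in $R^3$ over a horizontal disc whose apex lies vertically above a point of the rim: the upward direction is feasible at that point and at no other point of the rim.

(ii) For a given $H$, the criterion is proved only for convex $\Omega$ and under (A2). We make no claim of this kind for nonconvex domains, or for Hamiltonians such as $|b(x)\cdot p|$, which in general violate (A1).
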